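# The Exact Worst-Case Performance of Averaged Optimal Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Averaged optimal routing serves $M\ge2$ traffic matrices with one set of splittable routes, chosen to minimize the expected maximum channel load. We determine how much an individual matrix can lose under these routes. Let matrix $i$ have probability $p_i>0$ and optimal load $W_i^*>0$, and put $\theta=\sum_{j\ne i}p_jW_j^*/(p_iW_i^*)$. On every network, its load exceeds $W_i^*$ by a factor of at most $1+\Phi_M(\theta)\le1+\sqrt{\binom M2\theta}$, where $\Phi_M$ is the value of an explicit five-variable convex program. For every $M$ and $\theta$, the factor $1+\Phi_M(\theta)$ is approached arbitrarily closely on networks with bidirectional links, however ties are broken. For equally likely matrices with equal optimal loads, the worst case is therefore $(1/\sqrt2+o(1))M^{3/2}$. We also give bounds that use the shared demands and the size of the network.**

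## I. Introduction

Routes often have to be fixed before the traffic is known. An on-chip network, for instance, may keep one routing table through several phases of an application. If the possible traffic matrices and their probabilities are available, the designer can minimize the expected maximum channel load. This is *averaged optimal routing*. Because it optimizes an average, it may sacrifice one matrix to help the others, and the designer needs to know how large the sacrifice can be.

Michael, Tang and Suh [1] gave two bounds on this loss. Their main theorem adds to the optimal load of a matrix the demands of flows that it shares with other matrices. Their second theorem adds a weighted sum of shared demands, divided by the probability $p_i$ of the matrix. Both sums can grow with the network while all channel loads stay fixed. They asked whether better guarantees are possible.

The main contribution of this paper is the best possible guarantee in terms of the number of matrices and the share of the expected optimal load that belongs to the matrix in question. Theorem 1 gives the bound, and Theorem 2 shows that it is exact for all values of both parameters. The bound does not depend on the network or on the number of shared flows. With the other quantities fixed, it grows like $p_i^{-1/2}$ rather than $p_i^{-1}$. Theorem 3 adds instance-dependent bounds, one of which implies both bounds of [1] when all shared flows are counted. We also show that an exemption for certain shared flows in the main theorem of [1] fails for three matrices.

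## II. Related Work

Minimizing expected cost over several traffic matrices was studied for Internet routing in [3] and for on-chip networks in [2]. The tension between average and worst-case performance motivates the routing methods of [4], [5]. The same objective appears in scheduling over scenarios [10]. Roughgarden [11] asked how unfair an optimal routing can be to individual users, whereas our question concerns individual scenarios.

Work on oblivious routing asks whether *some* fixed routing is good for every matrix. Räcke [6] proved that every undirected network with $N$ nodes has a routing whose congestion is within a factor $O(\log N)$ of optimal for all matrices. Directed networks can force a polynomial factor [7], although $O(\log^2N)$ is possible with high probability for independent random demands [8]. See [9] for further results on static versus dynamic routing. Such results apply to the averaged optimum through an averaging argument, recorded as (3) below. Apart from [1], this is the only general guarantee for an individual matrix that we know of. For equally likely matrices with equal optimal loads it gives $M^2$ in general and $O(M\log N)$ with bidirectional links. We improve these to $M^{3/2}/\sqrt2$ and $O(M\sqrt{\log N})$.

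Our examples borrow two ideas. Giving each pair of bottlenecks a flow that must choose between them comes from Azar et al. [7]. Gluing gadgets along a bipartite graph of large girth, in order to exclude shortcuts, is a known technique. Our use of it is closest to that of Braverman, Garg and Schvartzman [12].

## III. Problem Formulation

We use the model of [1], with routes normalized to unit rate.

### A. Specialized Optimal Routing Problem

A network is a directed graph with $N$ nodes and $L$ channels of equal capacity. It is *bidirectional* if its channels come in opposite pairs, which we call links.

**Traffic Matrix ($D_j$) –** A flow $f$ is a source-destination pair, and $D_j(f)\ge0$ is its rate. We assume that $D_j\neq0$ and that every flow has a path.

**Routing ($x$) –** A routing assigns to each $f$ a unit flow $x_f\in\mathbb R_+^L$ from its source to its destination. Splitting over several paths is allowed.

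**Maximum Channel Load ($W_j$) –** We write $W_j(x)=\|\sum_fD_j(f)x_f\|_\infty$.

The specialized problem minimizes $W_j(x)$. Its value is $W_j^*$, and $x^j$ denotes a minimizer.

### B. Combined Optimal Routing Problem

Let $D_1,\dots,D_M$, with $M\ge2$, have probabilities $p_1,\dots,p_M>0$. A *combined optimal routing* is any solution $\bar x$ of

$$\min_x\ \sum_{j=1}^Mp_jW_j(x).\tag{1}$$

Put $\overline W_j=W_j(\bar x)$. Removing cycles cannot increase a load, so by optimality it changes no $\overline W_j$. We may therefore assume that all entries of $\bar x_f$ and $x^j_f$ are at most 1. Define

$$\theta_i=\frac{\sum_{j\ne i}p_jW_j^*}{p_iW_i^*}.\tag{2}$$

Suppose that some routing has $W_j(x)\le\alpha W_j^*$ for all $j$. Comparing it with $\bar x$ gives

$$\sum_jp_j\overline W_j\le\alpha(1+\theta_i)p_iW_i^*,\qquad\text{so}\qquad\overline W_i\le\alpha(1+\theta_i)W_i^*.\tag{3}$$

We can always take $\alpha=M$, by routing each $f$ as in $x^j$ for an index $j$ that maximizes $D_j(f)/W_j^*$. In bidirectional networks, [6] gives $\alpha=O(\log N)$, since separating the two directions of a link costs at most a factor of 2.

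## IV. Performance Evaluation of Combined Optimal Routes

We first prove the upper bound and then construct examples that match it. Finally, we give bounds that use more information about the instance.

### A. The Worst-Case Bound

For $\theta>0$, define

$$\Phi_M(\theta)=\sup\ \left\{\sqrt{g_0\theta}+g_1y_1+g_2y_2\right\},\tag{4}$$

where $g_0,g_1,g_2,y_1,y_2\ge0$ satisfy

$$g_0+g_1+g_2\le M-1,\tag{4a}$$

$$g_1y_1\le\theta,\tag{4b}$$

$$g_1(y_1^2+y_1)+g_2\left(y_2^2+y_2\sqrt{1+2y_2}\right)\le\tfrac12(M-2)\theta.\tag{4c}$$

By the Cauchy–Schwarz inequality, the square of the objective is at most $(g_0+g_1+g_2)(\theta+g_1y_1^2+g_2y_2^2)$. Hence $\Phi_M(\theta)\le\sqrt{\binom M2\theta}$. For $M=2$ we have $\Phi_2(\theta)=\sqrt\theta$.

**Theorem 1.** *For every network, every combined optimal routing and every $i$,*

$$\overline W_i\ \le\ \bigl(1+\Phi_M(\theta_i)\bigr)W_i^*\ \le\ W_i^*+\sqrt{\binom M2\frac{W_i^*}{p_i}\sum_{j\ne i}p_jW_j^*}.$$

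The proof replaces the network by a simpler object. An *item* consists of a mass $m>0$, a nonempty set $S\subseteq\{1,\dots,M\}$, an owner $o\in S$, weights $u_j>0$ for $j\in S$, and a pointer map $\sigma:S\to S$. A finite family of items is an *$(a,b)$-system* if, for all $j$ and $l$,

$$\sum_{\text{items with }j\in S,\ \sigma(j)=l}m\,\frac{u_j}{u_l}\le a_j,\tag{5}$$

$$\sum_{\text{items with }j\in S,\ o=l}m\,\frac{u_j}{u_l}\le b_j,\quad\text{with equality if }j=l.\tag{6}$$

Informally, an item is a flow that can use the bottleneck of any matrix in $S$, at the same cost $m$ to the objective. The combined routing uses the bottleneck of the owner. The specialized routing for $D_j$ uses the bottleneck of $\sigma(j)$.

**Lemma 1.** *Every combined optimal routing yields an $(a,b)$-system with $a_j=p_jW_j^*$ and $b_j=p_j\overline W_j$.*

*Proof:* Linear programming duality for (1) gives probability vectors $\mu_1,\dots,\mu_M$ on the channels with two properties. First, $\mu_j$ is supported on the channels most heavily loaded by $D_j$ under $\bar x$. Second, each $\bar x_f$ minimizes $\sum_lp_lD_l(f)\langle\mu_l,x_f\rangle$ over unit flows.

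Fix $f$. Put $u_j=p_jD_j(f)$, $S=\{j:u_j>0\}$, $z_l=\langle\mu_l,\bar x_f\rangle$ and $z_l^j=\langle\mu_l,x^j_f\rangle$. The second property says that

$$v:=\sum_{l\in S}u_lz_l\ \le\ v^j:=\sum_{l\in S}u_lz^j_l\qquad(j\in S).$$

If $v=0$, create no items. Otherwise, for each $o\in S$ and each $\sigma:S\to S$, create an item with weights $u$ and mass

$$u_oz_o\prod_{j\in S}\frac{u_{\sigma(j)}z^j_{\sigma(j)}}{v^j},$$

omitting it if this mass is zero.

Among the items of $f$, those with owner $l$ have total mass $u_lz_l$. Those with $\sigma(j)=l$ have total mass $vu_lz_l^j/v^j\le u_lz_l^j$. So $f$ contributes at most $u_jz_l^j$ to (5). It contributes at most $u_jz_l$ to (6), with equality if $j=l$.

Summed over $f$, these quantities are $p_j$ times the $\mu_l$-average of the load of $D_j$, under $x^j$ and $\bar x$ respectively. They are thus at most $a_j$ and $b_j$. The first property gives equality in (6) when $j=l$. ∎

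We will combine the inequalities (5) and (6) using the Lagrange multipliers of (4).

**Lemma 2.** *There are $\beta,\gamma>0$ and $\lambda\ge0$ such that*

$$(M-1)\gamma+\theta\left(\frac1{4\gamma}+\lambda+\frac{(M-2)\beta}2\right)\le\Phi_M(\theta)\tag{7}$$

*and, for all $y>0$,*

$$\gamma/y+\beta y+\beta+\lambda\ge1,\tag{8}$$

$$\gamma/y+\beta y+\beta\sqrt{1+2y}\ge1.\tag{9}$$

*Moreover, they can be chosen so that $s=2\sqrt{\beta\gamma}$ satisfies $(1-s)^2\le\beta\le1-s$.*

*Proof:* For $M=2$, take $\gamma=\sqrt\theta/2$, $\beta=1$ and $\lambda=0$ to obtain (7)–(9).

Let $M\ge3$. The functions $y^2+y$ and $y^2+y\sqrt{1+2y}$ are convex for $y\ge0$, and so are their perspectives. Thus (4) is a convex program in the variables $g_0,g_1,g_2,g_1y_1,g_2y_2$. Small positive values are strictly feasible. By strong duality under Slater's condition [13, §5.2.3], there are multipliers $\gamma,\lambda,\beta\ge0$ for (4a), (4b), (4c) such that the supremum of the Lagrangian equals $\Phi_M(\theta)$. The Lagrangian is

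$$\begin{aligned}&(M-1)\gamma+\lambda\theta+\tfrac12(M-2)\beta\theta+\left(\sqrt{g_0\theta}-\gamma g_0\right)\\&\quad+g_1\left[y_1-\gamma-\lambda y_1-\beta(y_1^2+y_1)\right]+g_2\left[y_2-\gamma-\beta\left(y_2^2+y_2\sqrt{1+2y_2}\right)\right].\end{aligned}$$

Its supremum is finite, so $\gamma>0$ and both square brackets are always nonpositive. This gives (8) and (9), and (9) forces $\beta>0$. The supremum is then the left side of (7).

Now let $M\ge2$. If $\beta+s>1$, decrease $\beta$ until $\beta+s=1$. This preserves (7). It also preserves (8) and (9), because $\gamma/y+\beta y\ge s$. Finally, (9) at $y=s/(2\beta)$ gives $1-s\le\sqrt{\beta(\beta+s)}\le\sqrt\beta$. ∎

*Proof of Theorem 1:* Take the system of Lemma 1, and scale all demands so that $a_i=1$. Then $\sum_{j\ne i}a_j=\theta:=\theta_i$, and we must show that $b_i\le1+\Phi_M(\theta)$.

Take $\beta,\gamma,\lambda,s$ from Lemma 2, and put $\delta=1/(4\gamma)-\beta$. Then $4\gamma\delta=1-s^2\ge\beta^2$. For distinct $j,k\ne i$, define prices

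$$\pi_{ii}=1,\quad\pi_{ij}=\gamma,\quad\pi_{ji}=\delta,\quad\pi_{jj}=\beta+\lambda,\quad\pi_{jk}=\beta/2.$$

The *cost* of an item is $C=\sum_{j\in S}\pi_{j\sigma(j)}\,u_j/u_{\sigma(j)}$. By (5) and (7),

$$\sum_{\text{items}}mC\le\sum_{j,l}\pi_{jl}a_j\le1+\Phi_M(\theta).$$

Every cycle of $\sigma$ contributes at least $\beta$ to $C$. This is immediate for a loop. On a cycle of length $r\ge2$, the ratios have product 1 and the prices have product at least $(\beta/2)^r$, so it follows from the AM–GM inequality. Every $\sigma$ has a cycle, so every item has $C\ge\beta$.

For an item with owner $i$, put $U=\sum_{j\in S\setminus\{i\}}u_j/u_i$. We claim that

$$T:=C+\beta U\ge1.$$

By (6), the sum of $mU$ over these items is at most $B=\sum_{j\ne i}b_j$, and the other items have total mass $B$. The claim therefore gives

$$\sum_{\text{items}}mC\ge(b_i-\beta B)+\beta B=b_i,$$

which proves the theorem.

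To prove the claim, normalize $u_i=1$ and follow the pointers from $i$. If $\sigma(i)=i$, then $C\ge1$. Otherwise, put $j=\sigma(i)$ and $y=u_j$. Then $T$ contains the *initial terms* $\gamma/y+\beta y$.

*Case 1: $\sigma(j)\in\{i,j\}$.* If $\sigma(j)=i$, then $T\ge\gamma/y+y/(4\gamma)\ge1$. If $\sigma(j)=j$, apply (8).

In the remaining cases, $k=\sigma(j)$ differs from $i$ and $j$. Write $u_k=\rho y$. Besides the initial terms, $T$ contains $\beta\rho y$ and $\beta/(2\rho)$. By (9), it suffices to show that the non-initial terms sum to at least $\beta\sqrt{1+2y}$, unless we bound $T$ directly.

*Case 2: $\sigma(k)=i$.* Put $r=\sqrt{s^2+\rho}$. Then

$$T\ge\frac\gamma y+\left(\beta+\frac\rho{4\gamma}\right)y+\frac\beta{2\rho}\ge r+\frac\beta{2\rho}.$$

If $r\ge1$, we are done. Otherwise $s<r<1$, and

$$2\rho(1-r)=2(r+s)(r-s)(1-r)\le(1-s)^2\le\beta.$$

Again $T\ge1$.

*Case 3: the walk from $k$ reaches neither $i$ nor $j$.* The walk ends in a cycle whose pointers have not yet been counted. The non-initial terms sum to at least

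$$\beta\left(\rho y+\frac1{2\rho}+1\right)\ge\beta\left(\sqrt{2y}+1\right)\ge\beta\sqrt{1+2y}.$$

*Case 4: $\sigma(k)\ne i$, and the walk from $k$ reaches $i$ or $j$.* If it reaches $j$ first, put $l=j$. If it reaches $i$ first, let $l\notin\{j,k\}$ be the index just before $i$. In the latter situation, $u_l\ge y$ would give $T\ge\gamma/y+(\delta+\beta)u_l\ge1$. So in both situations we may assume $u_l\le y$.

There is at least one pointer on the walk from $k$ to $l$. Each has price $\beta/2$, and their ratios have product $u_k/u_l\ge\rho$. If $\rho\le1$, one of these ratios is at least $\rho$. The non-initial terms then sum to at least

$$\beta\left(\rho y+\frac\rho2+\frac1{2\rho}\right)\ge\beta\sqrt{1+2y}.$$

If $\rho>1$, include the pointer from $j$ to $k$ as well. We then have at least two ratios with product at least 1, so their sum is at least 2. The non-initial terms sum to at least $\beta(y+1)\ge\beta\sqrt{1+2y}$. ∎

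### B. Tightness

A small directed example already shows the order of growth. We describe it by listing the bottleneck channels that each flow may use. Each flow has its own source and destination, joined by private channels to the ends of those bottlenecks.

Let $y\ge1$ be an integer, let $n=4y^2+2y+1$, and take $M=n+1$ equally likely matrices $D_0,\dots,D_n$. The bottlenecks are a channel $e_0$ and groups $E_1,\dots,E_n$ of $y$ channels each. Each pair $\{j,k\}\subseteq\{1,\dots,n\}$ has two flows:

- $f_{jk}$ may use $E_j\cup E_k$, and has rate $2y^2$ in $D_j$ and $D_k$;
- $h_{jk}$ may use $E_j\cup E_k\cup\{e_0\}$, and has rate $y$ in $D_j$ and $D_k$ and rate 1 in $D_0$.

One further flow, confined to a separate channel, has rate $2y+1$ in every matrix. All specialized optimal loads equal $2y+1$. Indeed, $D_j$ can spread both flows of $\{j,k\}$ over $E_k$, and $D_0$ can spread $h_{jk}$ over $E_j\cup E_k$.

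Add the load of $D_0$ on $e_0$ to the average loads of $D_j$ on $E_j$ for $j\ge1$. Under every routing the total is $\binom n2(1+2y)$, so this is a lower bound on $\sum_jW_j$. Now send every $h_{jk}$ over $e_0$ and spread every $f_{jk}$ evenly. This gives $W_0=\binom n2$ and $W_j=(n-1)y$ for $j\ge1$, which attains the lower bound. Thus a combined optimal routing has

$$\overline W_0/W_0^*=ny=\left(\tfrac12+o(1)\right)M^{3/2}$$

on a network with $O(M^2)$ nodes.

Larger networks give the exact value, even with bidirectional links and without relying on ties.

**Theorem 2.** *Fix $M\ge2$, positive probabilities $p_j$, an index $i$, and $\theta,\varepsilon>0$. There are a connected bidirectional network and traffic matrices with $\theta_i=\theta$, and with $p_jW_j^*$ the same for all $j\ne i$, such that every combined optimal routing satisfies*

$$\overline W_i\ge\bigl(1+\Phi_M(\theta)-\varepsilon\bigr)W_i^*.$$

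The main step is a converse to Lemma 1.

**Lemma 3.** *Take an $(a,b)$-system with $b_j\ge a_j>0$ for all $j$, positive probabilities $p_j$, an index $i$, and $\varepsilon>0$. There are a connected bidirectional network and matrices with $p_jW_j^*=a_j$ for all $j$, such that every combined optimal routing has $p_i\overline W_i\ge b_i-\varepsilon$.*

*Proof:* Add an item with $S=\{i\}$ and small mass $\kappa>0$. This gives an $(a',b')$-system, where $a_i'=a_i+\kappa$, $b_i'=b_i+\kappa$, and the other entries are unchanged. Fix a small $\eta\in(0,1)$. Choose $\Lambda$ so large that, for every item $t$ and every $l$ in its set $S$,

$$n_{t,l}:=\lfloor\Lambda/u_l\rfloor\ge2\qquad\text{and}\qquad u_ln_{t,l}\ge(1-\eta)\Lambda.$$

*Gadgets.* The gadget of item $t$ has two terminals joined by internally disjoint *branches*, one for each $l\in S$. Branch $l$ is a path in which $n_{t,l}+1$ *plain* links alternate with $n_{t,l}$ links of *color* $l$. Let $P$ be the total number of plain links in all the gadgets. Choose an integer $h$ such that $h\eta u_l/P\ge\Lambda$ for all items and all $l\in S$.

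*Gluing.* Form a bipartite multigraph $H$ on the items and the colors. It has one edge from $t$ to $l$ for each link of color $l$ in the gadget of $t$. Let $\widetilde H$ be a finite $K$-fold cover of $H$ with girth greater than $2h$.

Such a cover is obtained by iterating the following standard construction. For a loopless multigraph $(V,E)$, take the vertex set $V\times\mathbb Z_2^E$. Lift each edge $e=vw$ to the edges joining $(v,z)$ and $(w,z+\mathbf 1_e)$. A cycle in this cover projects to a non-backtracking closed walk that uses every edge an even number of times. The edges of that walk contain a cycle, so the girth at least doubles.

For each vertex of $\widetilde H$ above an item, take a copy of its gadget. For each vertex above a color, take one link of that color. Each edge of $\widetilde H$ names a colored link in a gadget copy and one of these single links. Identify the two, together with their endpoints. The resulting network has $K$ links of each color and $KP$ plain links. Its colored links are pairwise node-disjoint, and each link of color $l$ lies in exactly $n_{t,l}$ copies of gadget $t$.

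Each gadget copy carries two flows between its terminals, one in each direction. Both have rate $mu_j/(\Lambda p_j)$ in $D_j$ for $j\in S$, and rate zero in the other matrices. Add a separate link with a flow of rate $a_j'/p_j$ in each $D_j$. Finally, join the components by bridges. No simple path between the endpoints of a flow uses these bridges.

*Upper bounds on loads.* Suppose that all copies of an item use branch $l$. Their contribution to $p_j$ times the load of $D_j$ on a channel of color $l$ is $n_{t,l}mu_j/\Lambda\le mu_j/u_l$. A plain channel carries no more than the colored channels of its branch.

Routing $D_j$ on the branches $\sigma(j)$ and using (5) gives $p_jW_j^*\le a_j'$. The separate link forces equality. Routing every item on the branch of its owner and using (6) gives a routing $\hat x$ with $p_jW_j(\hat x)\le b_j'$ for all $j$.

*Absence of shortcuts.* Let $\ell_j$ give length 1 to channels of color $j$, length $\eta/P$ to plain channels, and length 0 to all others. We claim that a simple path between the terminals of a copy of item $t$ has length at least $(1-\eta)\Lambda$ under $\sum_{j\in S}u_j\ell_j$.

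If the path has at least $h$ plain links, this follows from the choice of $h$. Otherwise, consider the gadget copies that contain its plain links. There are fewer than $h$ of them. They contain the whole path, because each colored link on the path is next to a plain link on the path and belongs to the same copy. These copies and their colored links span a connected subgraph of $\widetilde H$, which is a tree by the girth condition. Root the tree at the copy whose terminals the path joins.

Let $Q$ be a non-root copy farthest from the root. It meets the remaining copies only in one colored link $e$ and its endpoints. If the path uses any other link of $Q$, then those links form one subpath between the endpoints of $e$. That subpath contains the rest of the branch of $Q$ through $e$. Since every branch has at least two colored links, it contains another link of the same color as $e$. Replacing the subpath by $e$ keeps the path simple and does not increase its length.

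Delete $Q$ and repeat. We end with a branch $l$ of the root copy, whose length is at least $u_ln_{t,l}\ge(1-\eta)\Lambda$. This proves the claim.

*Lower bound on the objective.* The total length of all channels under $\ell_j$ is $2K(1+\eta)$. Each item gives rise to $2K$ flows, and the total mass of the items is $\sum_jb_j'$. Hence every routing $x$ satisfies

$$2K(1+\eta)\sum_jp_jW_j(x)\ge\sum_f\sum_jp_jD_j(f)\langle\ell_j,x_f\rangle\ge2K(1-\eta)\sum_jb_j'.$$

Thus $\sum_jp_jW_j(x)\ge\sum_jb_j'-\zeta$, where $\zeta=2\eta\sum_jb_j'$.

*Breaking ties.* Multiply $D_i$ by $\tau=a_i/(a_i+\kappa)<1$. Now $p_jW_j^*=a_j$ for all $j$. Let $\bar x$ be combined optimal for the new instance, and continue to write $W_j(\cdot)$ for loads before the scaling. Comparison with $\hat x$ gives

$$\sum_jp_jW_j(\bar x)-(1-\tau)p_iW_i(\bar x)\le\sum_jb_j'-(1-\tau)b_i'.$$

Together with the lower bound, this yields $p_iW_i(\bar x)\ge b_i'-\zeta/(1-\tau)$. In the new instance, therefore,

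$$p_i\overline W_i\ge\tau b_i'-\frac{\tau\zeta}{1-\tau}.$$

Taking first $\kappa$ and then $\eta$ sufficiently small completes the proof. ∎

*Proof of Theorem 2:* Take any feasible point of (4), and put

$$\rho=(1+2y_2)^{-1/2},\qquad m_0=\tfrac12\left[(M-2)\theta-g_2y_2(\rho+1/\rho)\right].$$

We use the items below, where $j$ and $k$ are distinct indices other than $i$. The mass in each row is divided equally among the choices of $j$, or of the ordered pair $(j,k)$. Rows of mass zero are omitted. Weights are listed in the order in which the indices first appear.

| Owner | Pointers | Weights | Total mass |
|---|---|---|---|
| $i$ | $i\to i$ | $1$ | $1$ |
| $i$ | $i\to j\to i$ | $1,\ \sqrt{\theta/g_0}$ | $\sqrt{g_0\theta}$ |
| $i$ | $i\to j\to j$ | $1,\ y_1$ | $g_1y_1$ |
| $i$ | $i\to j\to k\to j$ | $1,\ y_2,\ \rho y_2$ | $g_2y_2$ |
| $j$ | $j\to j$ | $1$ | $\theta-g_1y_1$ |
| $j$ | $j\to k\to j$ | $1,\ 1$ | $m_0$ |

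Let $B=\theta-g_1y_1+m_0$. Since $\rho y_2+\frac12(\rho+1/\rho)=\sqrt{1+2y_2}$, constraint (4c) is equivalent to

$$\theta+g_1y_1^2+g_2y_2^2(1+\rho)\le B.\tag{10}$$

In particular, $B\ge\theta$ and $m_0\ge0$. With (4b), this shows that all masses are nonnegative. Put

$$a_i=1,\qquad a_j=\frac\theta{M-1},\qquad b_i=1+\sqrt{g_0\theta}+g_1y_1+g_2y_2,\qquad b_j=\frac B{M-1}.$$

By symmetry, it suffices to check (5) after summing over pointers of the same kind. The loop at $i$ contributes 1. The pointers $i\to j$ contribute at most $g_0+g_1+g_2\le M-1$. The pointers $j\to i$ contribute at most $\theta$, and the loops $j\to j$ contribute $\theta$. The pointers $j\to k$ contribute $g_2y_2(\rho+1/\rho)+2m_0=(M-2)\theta$. These are the required totals.

The equalities in (6) hold by definition. The inequalities for owner $i$ follow from (10), and those for the other owners follow from $m_0\le B$. We thus have an $(a,b)$-system with $b\ge a$. Choose the feasible point within $\varepsilon/2$ of the supremum in (4), and apply Lemma 3 with $\varepsilon/2$. ∎

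The square-root expression in Theorem 1 is itself asymptotically exact.

**Corollary 1.** *As $\theta\to\infty$, the ratio $\Phi_M(\theta)/\sqrt{\binom M2\theta}$ tends to 1 uniformly in $M\ge2$. For equally likely matrices with equal specialized optimal loads, the supremum of $\overline W_i/W_i^*$ over all networks is*

$$1+\Phi_M(M-1)=\left(1/\sqrt2+o(1)\right)M^{3/2}.$$

*Proof:* Put $y_*=\sqrt{M\theta/(2(M-1))}$, and let $y>0$ solve $y^2+y\sqrt{1+2y}=y_*^2$. In (4), take $g_0=2(M-1)/M$, $g_1=0$, $g_2=M-1-g_0$ and $y_2=y$. This point is feasible, and its value is

$$g_0y_*+g_2y\ge(M-1)y=\frac y{y_*}\sqrt{\binom M2\theta}.$$

Since $y_*\ge\sqrt{\theta/2}$, the ratio $y/y_*$ tends to 1 uniformly in $M$. The second assertion follows from Theorems 1 and 2 with $\theta=M-1$. ∎

### C. Bounds for a Given Instance

When few flows are shared or the network is small, more can be said. Let $\mathcal N_i$ be the set of indices $j\ne i$ such that $D_j$ shares a flow with $D_i$.

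**Theorem 3.** *Every combined optimal routing satisfies*

$$\overline W_i\le W_i^*+\sum_f\min\Bigl\{D_i(f),\ \frac1{p_i}\sum_{j\ne i}p_jD_j(f)\Bigr\}.\tag{11}$$

*If some routing has $W_j(x)\le\alpha W_j^*$ for all $j$, then also*

$$\overline W_i\le\Bigl(1+\sqrt{\alpha(1+\theta_i)\min\{|\mathcal N_i|,L\}}\Bigr)W_i^*.\tag{12}$$

*Proof:* Choose $t_f\in[0,1]$, with $t_f=0$ if $D_i(f)=0$. Compare $\bar x$ with the routing $t_fx_f^i+(1-t_f)\bar x_f$. Optimality and the triangle inequality give

$$\overline W_i-W_i^*\le\Bigl\|\sum_f(1-t_f)D_i(f)\bar x_f\Bigr\|_\infty+\sum_{j\ne i}\frac{p_j}{p_i}\Bigl\|\sum_ft_fD_j(f)x_f^i\Bigr\|_\infty.\tag{13}$$

All entries of the routes are at most 1. Choosing the better of $t_f=0$ and $t_f=1$ for each flow proves (11).

Put $R=\sum_{j\ne i}p_j\overline W_j$. For $c>0$ and $D_i(f)>0$, take

$$t_f=\min\Bigl\{1,\ \min_{j\ne i:\,D_j(f)>0}\frac{cD_i(f)}{p_jD_j(f)}\Bigr\}.$$

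The second term of (13) is at most $c|\mathcal N_i|W_i^*/p_i$. If $t_f<1$ and $j$ attains the minimum, then

$$(1-t_f)D_i(f)=\frac{t_f(1-t_f)p_jD_j(f)}c\le\frac{p_jD_j(f)}{4c}.$$

So the first term of (13) is at most $R/(4c)$.

Alternatively, take $t_f=\min\{1,cD_i(f)/\sum_{j\ne i}p_jD_j(f)\}$, with $t_f=1$ for unshared flows of $D_i$. The first term is again at most $R/(4c)$. Bounding each maximum in the second term by the sum over all channels shows that this term is at most $cLW_i^*/p_i$.

Optimizing $c$ in the better of the two estimates gives

$$\overline W_i-W_i^*\le\sqrt{\min\{|\mathcal N_i|,L\}\,RW_i^*/p_i}.$$

Now (3) proves (12). ∎

On a bidirectional network, for equally likely matrices with equal optimal loads, (12) and [6] give the factor $O(M\sqrt{\log N})$ stated in Section II.

Taking the first entry of every minimum in (11) gives the main bound of [1] with all shared flows counted. Taking the second entry implies its probabilistic bound, read in the same way. The statements in [1] also exempt shared flows whose specialized routes coincide. The following example shows that the main bound is false with this exemption when $M=3$.

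All rates are 1. Flow $f$ may use bottleneck 1 or 2, and flow $g$ may use bottleneck 1 or 3. Matrix $D_A$ consists of $f$ and a flow confined to 2. Matrix $D_C$ consists of $g$ and a flow confined to 3. Matrix $D_B$ consists of $f$, $g$ and a flow confined to a fourth bottleneck. All three optimal loads are 1, and both $D_A$ and $D_B$ can attain theirs with $f$ on bottleneck 1. The exemption would therefore give $\overline W_A=1$.

Suppose that a fraction $v$ of $f$ uses bottleneck 2 and a fraction $w$ of $g$ uses bottleneck 3. The objective is

$$p_A(1+v)+p_C(1+w)+p_B\max\{1,\,2-v-w\}.$$

When $p_A<\min\{p_B,p_C\}$, its unique minimizer is $v=1$, $w=0$. Thus $\overline W_A=2$.

## V. Numerical Results

Table I compares the guarantees for equally likely matrices with equal specialized optimal loads, so that $\theta=M-1$.

| $M$ | Bound (3), $\alpha=M$ | $1+\sqrt{\binom M2\theta}$ | Exact worst case | $y$ |
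|---|---|---|---|---|
| 2 | 4 | 2.00 | 2.00 | – |
| 3 | 9 | 3.45 | 3.26 | 1.45 |
| 4 | 16 | 5.24 | 4.77 | 1.54 |
| 5 | 25 | 7.32 | 6.51 | 1.62 |
| 6 | 36 | 9.66 | 8.46 | 1.70 |
| 7 | 49 | 12.22 | 10.62 | 1.80 |

TABLE I. Bounds on $\overline W_i/W_i^*$, rounded to two decimals.

The last column allows the exact values to be checked. For a lower bound on $\Phi_M$, take $y_1=y$, $g_1=(M-2)\theta/(2y^2+2y)$, $g_0=M-1-g_1$ and $g_2=0$ in (4). For an upper bound, take $\beta=1/(1+2y)$, $\gamma=\beta y^2$ and $\lambda=0$. These satisfy (8) and (9), so by weak duality the left side of (7) is at least $\Phi_M$. The two values agree to the precision shown.

The bounds of [1] cannot be tabulated in this way. Taking many disjoint copies of an instance with a conflicting shared flow makes their additive terms arbitrarily large. It leaves the optimal loads and the bound of Theorem 1 unchanged.

## VI. Summary and Future Work

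We determined the worst-case loss of an individual traffic matrix under averaged optimal routing as a function of $M$ and $\theta_i$. The factor is exactly $1+\Phi_M(\theta_i)$, and the supremum is the same for directed and bidirectional networks. This answers, for these parameters, the question in [1] about the best available guarantee. More generally, Lemmas 1 and 3 identify the worst value of $p_i\overline W_i$, for any prescribed vector $a=(p_jW_j^*)_j$, with the supremum of $b_i$ over $(a,b)$-systems with $b\ge a$.

The networks in Theorem 2 are very large, and we do not claim that the bound is tight on a given topology. It remains open to find the worst case on two-dimensional meshes, and to decide whether the factor $\sqrt{\log N}$ obtained from (12) is necessary in bidirectional networks.
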